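# How Many Layers Does a Counter Braid Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counter braid records the sizes of $n$ network flows in shared counters, whose overflows are passed on to further counters. Lu, Montanari and Prabhakar showed that sparse braids can operate at any rate above the entropy, using $O(\log\log n)$ layers of counters. We determine how the number of edges depends on the number of layers, when counters may have different widths. For iid flow sizes with power-law tails and any fixed rate above the entropy, the least number of edges per flow in a reliable braid of depth at most $D$ is
$$2\lambda_D(n)+O(1),$$
uniformly in $D$. Here $\lambda_1=\log^*$, $\lambda_2=\log^{**}$, and so on. In particular, sparse reliable braids exist with depth $\alpha(n)-1$ but not with depth $\alpha(n)-3$, where $\alpha$ is the inverse Ackermann function. If the counters within each layer must have equal widths, the least depth of a sparse braid is instead $\log^*n+O(1)$. The lower bounds hold at every finite rate. Decoding complexity is not considered.

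## I. Introduction

This paper concerns the depth of the counter architectures studied by Lu, Montanari and Prabhakar [1]. We recall what is needed from that work and give complete proofs.

**Background.** Most network flows are small, but a few are very large, and these cannot be identified in advance. With power-law flow sizes, private counters therefore need order $\log n$ bits each. A counter braid avoids this cost by sharing: a packet increments several counters, and a counter that overflows increments several others. It is proved in [1] that, for a broad class of iid flow sizes, any rate above the entropy is achieved by braids that are *sparse*, meaning that the number of edges per flow is bounded.

The construction in [1] has $O(\log\log n)$ random layers, followed by chains of registers that amount to a single layer of wide counters. Later work developed message passing decoders [2] and spatial coupling [3]. To our knowledge, it has not been asked how many layers are necessary. The question is natural because a layer can be updated only once the overflows of the preceding one are known. The resulting memory accesses are a recognized drawback of hierarchical counters [4].

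**Depth against density.** The following example explains our answer. Suppose the $b$ lowest digits of every flow size are already known. The fraction of flows having further digits is exponentially small in $b$. Regard the flows as the edges of a graph with no short cycles, and place a counter at each vertex. We call this a *bank*. Few vertices suffice to separate the rare large flows, so we can afford to give each counter about $2^{\sqrt b}$ digits. At a cost of two edges per flow, we then learn about $2^{\sqrt b}$ digits of every flow. About $\log^*n$ banks reveal all the digits.

Feeding every bank directly from the flows gives one layer and about $2\log^*n$ edges per flow. Feeding each bank from the overflows of the previous one gives a sparse braid with about $\log^*n$ layers. But a small bank can feed a great many others at negligible cost. It is therefore better to arrange the banks in a tree with rapidly growing degrees. The number of banks that fit in such a tree is governed by Ackermann's function.

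We prove that this arrangement is optimal among all braids of the same depth, layered or not, up to an *additive* constant in the number of edges per flow.

Inverse Ackermann tradeoffs are known for superconcentrators and related circuits [5], [6], [7]. The closest results concern the encoding of error-correcting codes. Gál et al. [8] proved that good codes require $\Theta(n\lambda_{d-1}(n))$ wires at depth $2d$, for fixed $d\ge2$. Drucker and Li [9] located the least depth of a linear-size encoder within an additive constant, and Li [10] extended the upper bound to capacity-achieving codes. Our recursion and our pigeonhole argument over ranges of degrees follow the pattern of this literature.

Those bounds, which are tight up to constant factors, do not apply to braids. A braid has no distance requirement, and for bounded flow sizes one sparse layer is enough. The obstruction here is arithmetic: narrow counters cannot detect the exchange of two flow sizes that agree in many low digits.

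## II. Braids and Their Depth: Basic Definitions

Fix an integer $q\ge2$. Logarithms and entropies are in base 2 unless a base is shown.

**Definition 1.** A *counter braid* is a directed acyclic graph $G=(I,R,E)$ on $n$ *flows* $I$, which have no incoming edges, and a finite set $R$ of *counters*. Each $j\in R$ has an integer *width* $b_j\ge1$. The *rate* is $r=n^{-1}\sum_j b_j\log q$. The *depth* is the largest number of counters on a directed path.

The braid is *layered* if $R=R^1\cup\dots\cup R^D$ is a partition such that every edge goes from some $R^{l-1}$ to $R^l$, with $R^0=I$. It is *uniformly layered* if, in addition, the counters within each layer have equal widths.

Parallel edges are allowed, as in the ensemble of [1], and are always counted with multiplicity. A counter of width $b$ is a chain of $b$ registers of capacity $q$ in the sense of [1]. Writing out these chains adds at most $rn$ edges. Conversely, the braids of [1] are those with all widths equal to one. The braids of [2], [3] are uniformly layered.

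**Definition 2.** For flow sizes $x\in\mathbb N^n$, the *load* $z_j$ and the *content* $y_j$ of a counter are defined recursively by
$$
z_j=\sum_{(i,j)\in E,\ i\in I}x_i+\sum_{(l,j)\in E,\ l\in R}\lfloor z_l/q^{b_l}\rfloor,\qquad y_j=z_j \bmod q^{b_j}. \tag{1}
$$
We call $\lfloor z_l/q^{b_l}\rfloor$ the *carry* of $l$.

Only $y$ is stored. It is the state reached by counting the packets one at a time, in any order.

The flow sizes $X=(X_1,\dots,X_n)$ are iid with law $p$ and entropy $H(p)$. The *error probability* of $G$ is that of the best estimator of $X$ from $y$. A sequence of braids is *reliable* if this probability tends to zero, and *sparse* if $|E|/n$ is bounded.

**Definition 3.** Writing $f^{(x)}$ for the $x$-fold iterate of $f$, let
$$A_0(x)=2^x,\qquad A_{d+1}(x)=A_d^{(x)}(1),$$
$$\lambda_d(n)=\min\{x:A_d(x)\ge n\},\qquad \alpha(n)=\min\{d:A_d(3)\ge n\}.$$

Thus $A_1$ is the tower function and $\lambda_1=\log^*$. Simple inductions show that $A_d(x)$ is increasing in $x$ and nondecreasing in $d$, and that
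$$
A_d(x)\ge2^x,\qquad A_{d+1}(x+1)=A_d(A_{d+1}(x)),\qquad A_{d+1}(3)=A_d(4),\qquad A_d(3)\ge d. \tag{2}
$$

### A. Main results

We use two assumptions on $p$.

1. It has *at most power-law tails*: $\mathbb P\{X_1\ge x\}\le c_1x^{-\kappa}$ for all $x\ge1$, with $c_1,\kappa>0$.
2. It has *at least power-law tails*: $p(x)\ge x^{-B}$ for some $B$ and all large $x$.

If both hold, we say that $p$ has *power-law tails*. The exponents need not match. We set $\theta=\min(1,\kappa/2)$, so that $\mathbb E(1+X_1)^\theta<\infty$.

**Theorem 1.** *Let $p$ have at most power-law tails, and let $r>H(p)$. There are constants $C,n_0$ and a sequence $\delta_n\to0$, depending only on $p,q,r$, such that the following holds. For all $n\ge n_0$ and $D\ge1$, some layered braid has depth at most $D$, rate at most $r$, widths at most $C\log n$, error probability at most $\delta_n$, and*
$$|E|\le(2\lambda_D(n)+C)\,n.$$

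**Theorem 2.** *Let $p$ have power-law tails. There is $C=C(p,q)$ such that, for all $n,D\ge1$, every braid with depth at most $D$, rate $r$ and error probability at most $1/2$ satisfies*
$$|E|\ge(2\lambda_D(n)-r-C)\,n.$$

The rate affects only the additive constant. Thus no fixed memory budget per flow makes bounded depth compatible with sparsity.

**Corollary 1.** *Let $p$ have power-law tails, and let $H(p)<r<\infty$. There is a sparse reliable sequence of braids with rate at most $r$ and depth at most $\alpha(n)-1$ for large $n$. Every sparse reliable sequence with rate at most $r$ has depth at least $\alpha(n)-2$ for large $n$.*

*Proof.* Write $\alpha=\alpha(n)$. By (2), $A_{\alpha-1}(4)=A_\alpha(3)\ge n$, so $\lambda_{\alpha-1}(n)\le4$. Also $n>A_{\alpha-1}(3)=A_{\alpha-3}(A_{\alpha-2}(3))$, so $\lambda_{\alpha-3}(n)>A_{\alpha-2}(3)\to\infty$. Apply Theorems 1 and 2. ∎

It is essential here that a layer may contain counters of different widths.

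**Theorem 3.** *Let $p$ have power-law tails, and let $H(p)<r<\infty$. There is a sparse reliable sequence of uniformly layered braids with rate at most $r$ and at most $\log^*n$ layers. Every sparse reliable sequence of uniformly layered braids with rate at most $r$ has at least $\log^*n-O(1)$ layers.*

These statements are asymptotic. In particular, our constant $C$ in Theorem 1 grows rapidly as $r$ approaches $H(p)$.

## III. The Architecture

In Sections III–V, $p$ has at most power-law tails and $r=H(p)+3\varepsilon$ with $\varepsilon>0$.

### A. Banks

**Lemma 1.** *For integers $K\ge2$ and $M\ge K^4$, there is a graph with $M$ edges, $\lceil4M/K\rceil$ vertices and degrees at most $K$, all of whose cycles are longer than $\frac12\log_KM$.*

The proof, a greedy argument in the manner of Erdős and Sachs [11], is deferred to Section VII.

Given $M$ nodes of a braid, identify them with the edges of this graph. Place a new counter at each vertex, and connect each of the $M$ nodes to its two endpoints. The new counters form a *bank of degree $K$ fed by* the given nodes. It has between $M/K$ and $5M/K$ counters and uses $2M$ edges. We write $\mathbb H$ for its vertex–edge incidence matrix.

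A set of edges is *thin* if it contains fewer than half of the edges of every cycle. Given $v$ and a modulus $Q$, the *thin decoder* returns a solution of $\mathbb H\xi=v \pmod Q$ with thin support, if there is one.

### B. The lowest digits

The first stage is a concatenated code in the sense of Forney [13]. Its inner code is a single counter.

**Lemma 2.** *Let $b$ be large enough and $\beta=\lceil b\log q/(H(p)+\varepsilon)\rceil$. There are $e_1,\dots,e_\beta\in\{0,\dots,q^b-1\}$ such that $(X_1,\dots,X_\beta)$ can be estimated from $\sum_ie_iX_i \bmod q^b$ with error probability at most $b^{-24}$.*

This is also proved in Section VII.

Split the flows into $\lfloor n/\beta\rfloor$ blocks of size $\beta$. Give each block one counter, to which its $i$-th flow sends $e_i$ parallel edges. For each $i\le\beta$, let the $i$-th flows of all the blocks feed a *correction bank* of degree $b^2$. Give each leftover flow a private counter. All these counters have width $b$.

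This stage has depth one and at most $(q^b+2)n$ edges. Its rate is at most $H(p)+\varepsilon+5b^{-1}\log q+o(1)$.

### C. Trees of banks and choice of the parameters

Fix $b\ge64$ so large that Lemma 2 applies and
$$15b^{-1}\log q\le\varepsilon,\qquad c_1\le2^{\kappa b/2},\qquad \kappa\sqrt b\ge224. \tag{3}$$
Define $w_1=b$, $w_{a+1}=2^{\lceil\sqrt{w_a}\rceil}$ and $K_a=w_a^2$. From $\sqrt{w_{a+1}}\ge2^{\sqrt{w_a}/2}$ we get, by induction,
$$\sqrt{w_a}\ge2^{a-1}\sqrt b,\qquad \sqrt{w_a}\ge4A_1(a). \tag{4}$$
Let $w_*=\lceil(2/\kappa)\log n\rceil$, and let $N$ be the first index with $w_N\ge w_*$. For large $n$ we have $N\ge2$ and $A_1(N)\le w_N\le2^{\sqrt{w_*}+1}<n$. Consequently
$$N<\log^*n,\qquad K_1K_2\cdots K_N=n^{o(1)}. \tag{5}$$

Call a tree on $\{0,1,\dots,N\}$, rooted at $0$, *admissible* if labels increase away from the root and each vertex $a\ge1$ has at most $A_1(a)$ children.

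Given such a tree, add one bank for each $a\ge1$, with degree $K_a$, width $\min(w_a,w_*)$ and matrix $\mathbb H_a$. It is fed by the counters of the parent bank, or by the flows if the parent is $0$. By (5), each bank is fed by $n^{1-o(1)}\ge K_a^4$ nodes, so Lemma 1 applies. The resulting braid is layered, with the first stage in layer one. Its depth is at most the height of the tree.

Bank $a$ has at most $5n/w_a^2$ counters, and $\sum_a1/w_a\le2/b$ by (4). These banks therefore hold at most $10n/b$ digits in total. By (3), the rate of the whole braid is at most $r$ for large $n$.

At most $\sum_a2A_1(a)\cdot5n/w_a^2\le n$ edges leave the banks. Hence, if the root has $k$ children,
$$|E|\le(2k+q^b+3)\,n. \tag{6}$$

### D. Recovery function

Let $0,a_1,\dots,a_h=a$ be the path from the root to $a$. Write $z^{(g)},y^{(g)}$ for the loads and contents of bank $a_g$. By (1),
$$z^{(1)}=\mathbb H_{a_1}x,\qquad \mathbb H_{a_{g+1}}z^{(g)}=q^{w_{a_g}}z^{(g+1)}+\mathbb H_{a_{g+1}}y^{(g)}.$$
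By induction, $\mathbb H_{a_h}\cdots\mathbb H_{a_1}x$ is a known integer multiple of $z^{(h)}$ plus a vector computable from $y$. So the stored values determine
$$\mathbb H_{a_h}\cdots\mathbb H_{a_1}x \bmod q^{\min(w_a,w_*)}. \tag{7}$$
This leads to the following procedure.

> RECOVERY (input: contents $y$)
>
> 1. Estimate each block from its counter, obtaining $\tilde x$.
> 2. In each correction bank, subtract the contribution of $\tilde x$ and apply the thin decoder to find $x-\tilde x$ modulo $q^b$. Together with the private counters, this gives $x\bmod q^{w_1}$.
> 3. For $a=2,\dots,N$, let $\xi=\lfloor x/q^{w_{a-1}}\rfloor$ and $Q=q^{\min(w_a,w_*)-w_{a-1}}$.
>    - From (7) and $x\bmod q^{w_{a-1}}$, compute $\mathbb H_{a_h}\cdots\mathbb H_{a_1}\xi \bmod Q$.
>    - Apply the thin decoders of banks $a_h,\dots,a_1$ in turn. This gives $\xi\bmod Q$, and hence $x\bmod q^{\min(w_a,w_*)}$.
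> 4. Return $x\bmod q^{w_*}$.

## IV. Analysis of a Single Bank

The vectors entering the deeper banks have dependent entries. We therefore need a notion of sparsity that survives multiplication by $\mathbb H$. Call a random integer vector $\xi$ *$\rho$-sparse* if, for every set $U$ of coordinates,
$$\mathbb P\{\xi_i\ne0\text{ for all }i\in U\}\le\rho^{|U|}.$$
Part (b) below is the usual cycle-counting argument for cycle codes of graphs; see [12].

**Lemma 3.** *Consider a bank of degree $K$ fed by $M$ nodes, and let $\xi\in\mathbb Z^M$ be $\rho$-sparse.*

*(a) The vector $\mathbb H\xi$ is $K\sqrt\rho$-sparse.*

*(b) If $\rho\le K^{-12}$, then for any $Q\ge2$ the thin decoder recovers $\xi\bmod Q$ from $\mathbb H\xi\bmod Q$ with probability at least $1-2/M$.*

*Proof.* (a) We may assume $\rho\le1$. If $\mathbb H\xi$ is nonzero throughout a vertex set $U$, each vertex of $U$ can select an incident edge on which $\xi\ne0$. There are at most $K^{|U|}$ selections, and each contains at least $|U|/2$ distinct edges. The union bound gives $K^{|U|}\rho^{|U|/2}$.

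(b) The difference of two distinct solutions modulo $Q$ is supported on a nonempty subgraph with no vertex of degree one. This subgraph contains a cycle, which two thin sets cannot cover. There is thus at most one solution with thin support, and the decoder succeeds whenever the support of $\xi$ is thin.

There are at most $MK^\ell$ cycles of length $\ell$. Each has at least half its edges in the support of $\xi$ with probability at most $2^\ell\rho^{\ell/2}$. With $\gamma=\frac12\log_KM$, the failure probability is at most
$$\sum_{\ell>\gamma}M(2K\sqrt\rho)^\ell\le M\sum_{\ell>\gamma}K^{-4\ell}\le2MK^{-4\gamma}=2/M.\qquad∎$$

## V. Analysis of Trees of Banks and Proof of Theorem 1

**Lemma 4.** *The recovery procedure fails with probability at most $n^{-1+o(1)}$, uniformly over admissible trees.*

*Proof.* It suffices to sum, over all calls to the thin decoder, the probability of failure on the correct input, and to add $\mathbb P\{\max_iX_i\ge q^{w_*}\}\le c_1/n$.

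In step 2, the flows feeding one correction bank belong to distinct blocks. The restriction of $X-\tilde X$ to these flows is therefore $b^{-24}$-sparse, by Lemma 2. By Lemma 3(b), these calls contribute $O(1/n)$.

In round $a$ of step 3, the vector $\xi$ has independent entries. By (3), it is $\rho$-sparse with $\rho=2^{-\kappa w_{a-1}/2}$. All banks on the path have degree at most $K_a$. By Lemma 3(a) and induction on $g$, the vector $\mathbb H_{a_g}\cdots\mathbb H_{a_1}\xi$ is $K_a^2\rho^{2^{-g}}$-sparse.

We only need $0\le g\le h-1\le a-1$. In this range, (3) and (4) give
$$-\log\rho^{2^{-g}}\ge\kappa w_{a-1}2^{-a}\ge\frac{\kappa\sqrt b}{4}\sqrt{w_{a-1}}\ge56\sqrt{w_{a-1}}\ge14\log K_a.$$
So every vector to be decoded is $K_a^{-12}$-sparse, and Lemma 3(b) applies. There are at most $N^2$ such calls, each with $M\ge n^{1-o(1)}$. ∎

*Proof of Theorem 1.* In view of (6) and Lemma 4, it remains to find an admissible tree of height at most $D$ whose root has at most $k=\lambda_D(n)$ children.

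Build a tree in depth-first order, assigning consecutive labels. Give the root $k$ children, and give $A_1(a)$ children to each other vertex $a$ at distance less than $D$ from the root. For a subtree with $h$ levels and top label $a$, let $f_h(a)$ be the first label after those it uses. Then
$$f_1(a)=a+1,\qquad f_{h+1}(a)=f_h^{(A_1(a))}(a+1).$$

We claim that $A_1(f_h(a))\ge A_{h-1}(A_1(a))$ for all $a$. For $h=1$ this is an equality. If it holds for $h$, then iterating gives
$$A_1\big(f_h^{(i)}(a')\big)\ge A_{h-1}^{(i)}(1)=A_h(i)\qquad\text{for all }i,a'. \tag{8}$$
Taking $i=A_1(a)$ and $a'=a+1$ proves the claim for $h+1$.

The first label not used by the whole tree is $f_D^{(k)}(1)$. By (8),
$$A_1\big(f_D^{(k)}(1)\big)\ge A_D(k)\ge n>A_1(N).$$
So all of $0,\dots,N$ occur, and these vertices form the required tree. ∎

## VI. Analysis of Arbitrary Braids and Proofs of Theorems 2 and 3

From now on $p$ has power-law tails, and $G$ is any braid with error probability at most $1/2$. The letter $C$ denotes constants depending only on $p$ and $q$.

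Define the *weight* $\sigma(j)$ of a counter to be its width plus its in-degree. Write $\sigma(U)=\sum_{j\in U}\sigma(j)$, so that
$$\sigma(R)\le|E|+rn. \tag{9}$$
Let $R[v,v')$ be the set of counters with $v\le\sigma(j)<v'$. We say that $G$ is *light above $v$* if
$$\sum_{j\in R[v,\infty)}\log\sigma(j)\le nv^{-1/3}.$$
There is an absolute constant $v_*$ such that, for $v\ge v_*$,
$$\sigma(R[1,v'))\le n\sqrt{v'}\ \text{ for all }v'\ge v\quad\Longrightarrow\quad G\text{ is light above }v. \tag{10}$$
Indeed, the hypothesis gives $|R[2^av,2^{a+1}v)|\le n\sqrt{2^{a+1}v}/(2^av)$ for $a\ge0$. Multiplying by $\log(2^{a+1}v)$ and summing gives $O(nv^{-1/2}\log v)$.

For an integer $s$, put
$$\phi(s)=2^{s^3},\qquad Z(s)=R[\phi(s),\infty).$$
Consider the directed paths of counters that avoid $Z(s)$ and end at a counter of width at least $s$. A single counter counts as a path. Let $W(s)$ be the set of starting points of such paths. Let $W_h(s)$ be the set of starting points of those with at most $h$ counters.

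### A. Two edges at every scale

The next lemma shows that, when $W(s)$ is small, nearly every flow must send two edges into it. It is the only step that uses decodability.

**Lemma 5.** *There is $s_*=s_*(p,q)$ with the following property. Suppose that $s\ge s_*$, that $\phi(s)\le n$, that $G$ is light above $\phi(s)$, and that every path avoiding $Z(s)$ has at most $s$ counters. Then*
$$\sigma(W(s))\ge2n-2|W(s)|-6n/s.$$

*Proof.* We drop the argument $s$ from $\phi,Z,W$, and write $z_Z=(z_j)_{j\in Z}$.

*The loads in $Z$ have small entropy.* Run the recursion (1) with all flow sizes replaced by zero, but with each counter of $Z$ still sending its true carry. Call the resulting loads $z_j^0$. Each $z_j^0$ is a function of the true loads of the proper ancestors of $j$ in $Z$.

Let $\pi_{ij}$ be the number of paths from flow $i$ to $j$ with no interior vertex in $Z$. Raising a load by an integer $d\ge0$ raises its carry by at most $d$. Induction along the graph therefore gives
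$$0\le z_j-z_j^0\le\sum_i\pi_{ij}X_i.$$
These paths have at most $s$ interior vertices, each of in-degree less than $\phi$. For $j\in Z$ it follows that $\sum_i\pi_{ij}\le\sigma(j)\phi^s\le\sigma(j)^{s+1}$. Since $x^\theta$ is subadditive,
$$\mathbb E(z_j-z_j^0)^\theta\le\sigma(j)^{s+1}\,\mathbb EX_1^\theta.$$

For any $\mathbb N$-valued $\zeta$, comparison with the law proportional to $(1+x)^{-2}$ and Jensen's inequality give
$$H(\zeta)\le1+2\,\mathbb E\log(1+\zeta)\le1+\tfrac2\theta\log(1+\mathbb E\zeta^\theta).$$
Applying the chain rule to $Z$ in topological order, we obtain
$$H(z_Z)\le\sum_{j\in Z}H(z_j-z_j^0)\le Cs\sum_{j\in Z}\log\sigma(j)\le Csn\phi^{-1/3}. \tag{11}$$

*Certain exchanges can be detected only through $Z$.* Call two flows *twins* if, for each counter of $W$, they send the same number of edges to it. Fix $P$ disjoint pairs of twins. Fix also $x_0$ with $p(x_0)>0$, and set $L=q^{s^2}$.

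Call a pair *live* if its two sizes are $x_0$ and $x_0+L$, in either order. The number $V$ of live pairs is binomial with mean
$$\mu=2P\,p(x_0)\,p(x_0+L).$$
Let $\mathcal F$ record which pairs are live, together with the sizes of all flows outside the live pairs. Given $\mathcal F$, the vector $X$ is uniform on $2^V$ configurations.

We claim that, on these configurations, $y$ is a function of $z_Z$. Take two of them, with loads $z,z'$ that agree on $Z$. By the definition of twins, each counter in $W$ receives the same total from the flows in both. Any counter feeding it lies in $W\cup Z$. By induction along the graph, $z$ and $z'$ agree on $W$.

Now let $j\notin W\cup Z$, so that $b_j<s$. Let $h(j)\le s$ be the largest number of counters on a path that avoids $Z$ and ends at $j$. We show by induction that
$$z_j\equiv z_j'\pmod{q^{s(s-h(j)+1)}}. \tag{12}$$
The contributions of the flows differ by a multiple of $L$, and those of parents in $W\cup Z$ are equal. Any other parent $l$ has $h(l)\le h(j)-1$, so its two loads differ by a multiple of $q^{s(s-h(j)+2)}$. Since $b_l<s$, its two carries differ by a multiple of $q^{s(s-h(j)+1)}$. This proves (12). The modulus in (12) is a multiple of $q^{b_j}$, so $y_j=y_j'$ and the claim follows.

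*There are few twins.* Let $\mathcal S$ be the event that the decoder is correct. By the claim and Fano's inequality, applied for each value of $\mathcal F$,
$$H(z_Z)\ge H(y\mid\mathcal F)\ge\mathbb E[V\mathbf 1_{\mathcal S}]-1.$$
If $\mu\ge16$, Chebyshev's inequality gives $\mathbb P\{V<\mu/2\}\le1/4$. Since $\mathbb P(\mathcal S)\ge1/2$, we then have $\mathbb E[V\mathbf 1_{\mathcal S}]\ge\mu/8$. In all cases $\mu\le8H(z_Z)+16$. Using (11), $n\ge\phi$ and the lower bound on $p$, we get
$$P\le Csn\,2^{-s^3/3}\,(x_0+q^{s^2})^B\le n/s, \tag{13}$$
provided $s_*$ is large enough.

Finally, suppose $f$ flows send at most one edge into $W$. They fall into at most $|W|+1$ classes of mutual twins. They therefore contain at least $(f-|W|-1)/2$ disjoint pairs of twins. By (13) and $n\ge s$, we have $f\le|W|+3n/s$. The lemma follows from $\sigma(W)\ge2(n-f)$. ∎

### B. Finding a scale at which $W$ is small

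The next lemma is purely combinatorial, in the spirit of [5], [6], [7]. Put $F_h(t)=A_{h-1}(t^9)$.

**Lemma 6.** *Let $u\ge256$. Suppose that $G$ is light above every $v\ge u$, and that $\sigma(R[1,u'))\le nu/2$. For all integers $h\ge1$ and $t\ge u$ with $F_h(t)\le u'$, there is an integer $s\ge t$ such that*
$$\phi(s)\le F_h(t),\qquad|W_h(s)|\le n/t.$$

*Proof.* For $h=1$ take $s=t^3$. Then $\phi(s)=F_1(t)$. Also $W_1(s)\subseteq R[s,\infty)$, which has at most $ns^{-1/3}=n/t$ elements.

Assume the statement for $h$, and let $F_{h+1}(t)\le u'$. Define $v_0=t$ and $v_{i+1}=F_h(v_i^3)$. Since $v^{27}\le2^v$ for $v\ge256$, we have $v_{i+1}\le A_{h-1}(A_{h-1}(v_i))$. As $v_0\le A_h(t)$, it follows that
$$v_i\le A_h(t+2i)\le F_{h+1}(t)\le u'\qquad\text{for }i\le t^2.$$
The $t^2$ sets $R[v_i,v_{i+1})$ with $i<t^2$ are thus disjoint subsets of $R[1,u')$. One of them has weight at most $nu/(2t^2)\le n/(2t)$. Fix such an $i$.

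Apply the induction hypothesis with $v_i^3$ in place of $t$. It yields $s\ge t$ with $\phi(s)\le v_{i+1}\le F_{h+1}(t)$ and $|W_h(s)|\le n/v_i^3$. All counters of $W_h(s)$ have weight below $v_{i+1}$. Separating those of weight below $v_i$ from the others, we find
$$\sigma(W_h(s))\le v_i\cdot\frac n{v_i^3}+\frac n{2t}\le\frac nt.$$
Each counter of $W_{h+1}(s)$ lies in $W_h(s)$ or sends an edge into it. Since widths are at least one, $|W_{h+1}(s)|\le\sigma(W_h(s))\le n/t$. ∎

### C. Proof of Theorem 2

Let $u_*\ge\max(256,s_*,v_*)$ be a fixed integer, and define
$$t_0=\max(D,u_*),\qquad t_{i+1}=F_D(t_i^2)=A_{D-1}(t_i^{18}).$$
Let $i_0\ge0$ be the least index such that
$$\sigma(R[1,t_{i+1}))\le n\sqrt{t_i}\qquad\text{for all }i\ge i_0. \tag{14}$$
It exists because $G$ is finite. We have
$$\sigma(R[1,t_{i_0}))\ge2i_0n. \tag{15}$$
This is trivial if $i_0=0$. Otherwise the inequality in (14) fails at $i_0-1$, and $\sqrt{t_{i_0-1}}\ge2i_0$.

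Now take $i\ge i_0$ with $t_{i+1}\le n$. By (14), $\sigma(R[1,v))\le n\sqrt v$ for all $v\ge t_i$. By (10), $G$ is light above every such $v$. Apply Lemma 6 with $u=t_i$, $u'=t_{i+1}$, $h=D$ and $t=t_i^2$. Since $W_D=W$, it gives $s\ge t_i^2$ with
$$\phi(s)\le t_{i+1}\le n,\qquad|W(s)|\le n/t_i^2.$$
As $s\ge D$, Lemma 5 applies and yields $\sigma(W(s))\ge2n-8n/t_i^2$. The counters of $W(s)$ with weight below $t_i$ contribute at most $n/t_i$. Hence
$$\sigma(R[t_i,t_{i+1}))\ge2n-2n/t_i. \tag{16}$$
Adding (15) and (16), and using $\sum_i2/t_i\le1$, we conclude that
$$\sigma(R)\ge(2J-1)\,n\qquad\text{whenever }t_J\le n. \tag{17}$$

It remains to bound the growth of $t_i$, uniformly in $D$. Choose an integer $c\ge4$ with $2^{c-1}\ge u_*$. We claim that
$$t_i^{19}\le A_D(i+c).$$
By (2), $A_D(c-1)\ge t_0$, so $A_D(c)\ge2^{t_0}\ge t_0^{19}$. For the induction step we use $A_d(x)^{19}\le A_d(19x)$, valid for $x\ge8$. This is an equality if $d=0$. If $d\ge1$, it follows from $A_d(x+1)\ge2^{A_d(x)}$ and $A_d(x)\ge256$. Thus
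$$t_{i+1}^{19}\le A_{D-1}(19t_i^{18})\le A_{D-1}(t_i^{19})\le A_D(i+1+c),$$
which proves the claim.

Set $J=\lambda_D(n)-c-1$. If $J\ge0$, the claim gives $t_J<n$, and (9) and (17) yield
$$|E|+rn\ge(2\lambda_D(n)-2c-3)\,n.$$
If $J<0$, this inequality is trivial. ∎

*Remark.* For $D\ge2$, assumption 2 can be weakened to $p(x)\ge2^{-x^B}$ for all large $x$. Take $\phi(s)=2^{2^{s^3}}$ and $F_1(t)=\phi(t^3)$. The bound $P\le n/s$ in (13) then still holds. In Lemma 6, the step from $h=1$ to $h=2$ now gives $v_i\le A_1(t+3i)\le F_2(t)$, and nothing else changes. So Theorem 2 for $D\ge2$, and Corollary 1, also cover geometric and Poisson flow sizes.

### D. Proof of Theorem 3

For existence, use the construction of Section III with the path $0,1,\dots,N$ as the tree. Layer one consists of the first stage and bank 1, all of width $b$. Layer $a\ge2$ is bank $a$. The braid is uniformly layered, sparse by (6) and reliable by Lemma 4. It has $N<\log^*n$ layers by (5).

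For the converse, sparsity and (9) give $\sigma(R)\le K_0n$ for a constant $K_0$. Fix an integer $s_0\ge\max(4,s_*,v_*,K_0^2)$. By (10), $G$ is light above every $v\ge s_0$. Let $s_{i+1}=\phi(s_i)$, and let $d_i$ be the number of nonempty layers of width less than $s_i$.

We show by induction that $d_i\ge i$ whenever $s_i\le n$. Suppose $s_{i+1}\le n$. If $d_{i+1}>s_i$, then certainly $d_{i+1}\ge i+1$. Otherwise, every path avoiding $Z(s_i)$ has at most $d_{i+1}\le s_i$ counters. Lemma 5 then shows that $W(s_i)$ is nonempty. So some layer has width in $[s_i,s_{i+1})$, and $d_{i+1}\ge d_i+1$.

Finally, $s_{i+1}^4=2^{4s_i^3}\le2^{s_i^4}$, so $s_i\le A_1(i+c')$ for a constant $c'$. The number of layers is therefore at least $\log^*n-c'-1$. ∎

## VII. Proofs of the Auxiliary Lemmas

*Proof of Lemma 1.* Put $m=\lceil4M/K\rceil$ and $\gamma=\frac12\log_KM\ge2$. Start with $m$ isolated vertices and add edges one at a time. While there are fewer than $M$ edges, fewer than $2M/K\le m/2$ vertices have degree $K$.

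Choose a vertex of degree less than $K$. The ball of radius $\lfloor\gamma\rfloor-1$ around it contains fewer than $K^\gamma=\sqrt M\le m/2$ vertices. Hence some vertex outside the ball also has degree less than $K$. Join the two. Every cycle so created has length at least $\lfloor\gamma\rfloor+1>\gamma$. ∎

*Proof of Lemma 2.* Write $H=H(p)$. For small $\delta>0$, Hölder's inequality gives
$$\sum_xp(x)^{1-\delta}\le\big(\mathbb E(1+X_1)^\theta\big)^{1-\delta}\Big(\sum_x(1+x)^{-\theta(1-\delta)/\delta}\Big)^\delta<\infty.$$
So $-\log p(X_1)$ has a finite exponential moment. Let $\Omega$ be the set of $x\in\mathbb N^\beta$ such that
$$\prod_ip(x_i)\ge2^{-\beta(H+\varepsilon/3)},\qquad\max_ix_i\le2^{\beta\varepsilon/3}.$$
Then $|\Omega|\le2^{\beta(H+\varepsilon/3)}$. By Chernoff's bound and the tail assumption, a block falls outside $\Omega$ with probability exponentially small in $\beta$.

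Choose the $e_i$ independently and uniformly, and decode by searching $\Omega$. For an integer $d\ne0$, a congruence $ed\equiv g\pmod{q^b}$ has at most $|d|$ solutions $e$. Two given elements of $\Omega$ therefore produce the same content with probability at most $2^{\beta\varepsilon/3}q^{-b}$.

Since $q^b\ge2^{(\beta-1)(H+\varepsilon)}$, a given element of $\Omega$ collides with some other element with probability at most $2^{H+\varepsilon}\,2^{-\beta\varepsilon/3}$. Some choice of the $e_i$ thus has error probability exponentially small in $\beta$. As $\beta$ grows linearly with $b$, this is below $b^{-24}$ for large $b$. ∎
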